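# Model Inference from Pairs of Positive Facts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the cost of finding the heads of program clauses by generalizing positive facts. An inference machine is not told which facts belong to the same clause, and a wrong grouping yields a head that is too general. We show that no grouping is needed: a few generalizations of each *pair* of facts supply enough heads.

Suppose that the target has $k$ clauses and that each head has at most $v$ variables, which may be repeated freely in terms of any size. The machine is given $v$ and a finite, sufficient and complete enumerator of bodies with well-founded recursion. It may ask whether a clause covers a fact in the model. We prove that it identifies the model after at most $k^2\,b\;2^{O(v^4)}(1+\log n)^{v^2+5v}$ corrections. Here $n$ bounds the size of the facts causing corrections, and $b$ bounds the number of bodies enumerated for one head. Thus neither $k$ nor $n$ is raised to a power depending on $v$ in the cost of the heads.

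We also give two ways of generalizing bodies. Finally, we show that a factor $2^{\Omega(v)}$ is necessary for deterministic machines that learn unit programs by equivalence queries with unit programs.

## 1. Introduction

In model inference a machine looks for a logic program that explains the truth values of ground atoms. We fix a first order language $L$ with finitely many symbols. A *model* $M$ is a set of ground atoms. Its members are *positive facts*, and the other ground atoms are *negative facts*. An *enumeration* of $M$ presents every ground atom with its truth value. A machine *identifies* $M$ if its conjectures converge to a program $P$ whose least Herbrand model $M(P)$ equals $M$.

Shapiro's algorithm [19] searches for whole clauses. Ishizaka [16] proposed to compute heads by Plotkin's least generalization [18] and to enumerate only bodies. His machine must partition the known positive facts so that no block has a "too general" least generalization. He left two problems: the exponential number of partitions, and the generalization of clauses with non-empty bodies. Behind the first lies the question on which the strategy depends: are heads really cheap to obtain from positive facts?

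Later work gives polynomial bounds when the number of clauses is fixed. This was done for *unit programs*, that is, finite sets of atoms or unions of tree patterns, in [7, 14], and for recursive programs with one or two clauses in [12]. Arimura, Ishizaka and Shinohara [6] learn any number of tree patterns, using membership queries and a large supply of symbols. Over a fixed language, however, unit programs already include all DNF formulas. Programs with many clauses can be learned when the machine may ask about the entailment of whole clauses [4, 5]. For the class treated by Arias and Khardon [4], the bound has the number of variables as an exponent of the number of terms.

In this paper we show that the heads of a $k$-clause program cost a factor of only
$$k^2\,2^{O(v^4)}\,n^{o(1)},$$
where $v$ bounds the number of variables in a head and $n$ bounds the size of facts. This is polynomial even when $v$ grows like $(\log kn)^{1/4}$. The facts may arrive in any order. The main step is Theorem 8, a combinatorial statement about terms. Theorem 11 derives the bound in the abstract from it, under the assumptions stated there. For unit programs no question about the model is needed other than equivalence queries, and we know of no published bound of this form even in that case. Section 7 treats bodies, and Section 8 gives the lower bound.

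Generalizing pairs of examples is an established heuristic [11, 17]. Section 3 shows that least generalizations of pairs do not give our bound, so we use other generalizations. They are built with two standard devices, Strahler numbers [13] and the dyadic decomposition used in range searching [10]. Theorem 8 resembles the theorem of Bárány and Lehel [9] on boxes spanned by two points. Lemma 6 resembles the homogeneous-pair theorem of Alon et al. [1]. Our proofs do not use either theorem. For the basic notions of logic programs see [8].

## 2. Generalizations of Two Atoms

A *word* is a term or an atom. Its *size* is the number of occurrences of symbols in it. We write $W\le W'$ if $W\sigma=W'$ for some substitution $\sigma$. An *index* $p$ is a sequence of argument numbers, $|p|$ is its length, and $W(p)$ is the subword of $W$ at $p$. "Leftmost" refers to the lexicographic order of indices. Throughout, $v\ge1$, logarithms have base 2, and $\lambda=\lfloor\log n\rfloor$.

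We first reorder arguments so that a path seldom enters an argument other than the last.

**Definition 1:** A ground word without arguments has *rank* 0 and is its own *normal form*. Let $W=\phi(t_1,\dots,t_d)$ be ground with $d\ge1$, and let $t_i$ be the last argument of greatest rank $s$.

1. The rank of $W$ is $s+1$ if another argument also has rank $s$, and is $s$ otherwise.
2. The normal form of $W$ is $W^\circ=\phi_i(t_1^\circ,\dots,t_{i-1}^\circ,t_{i+1}^\circ,\dots,t_d^\circ,t_i^\circ)$, where $\phi_i$ is a new symbol.

For any word $W$ over the new symbols, $\rho(W)$ is obtained by returning the last argument of each $\phi_i$ to the $i$th place and erasing the subscript. Then $\rho(W^\circ)=W$, and $W\le W'$ implies $\rho(W)\le\rho(W')$.

**Lemma 2:**

1. In the normal form of an atom of size at most $n$, each index has at most $\lambda$ steps into an argument other than the last.
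2. Let $H$ be an atom with at most $v$ variables. Its ground instances of size at most $n$ fall into at most $(\lambda+1)^v$ classes with the following property. The normal forms of the members of a class are instances of one atom $H'$ with $\rho(H')=H$.

**Proof:** A word of rank $s$ has size at least $2^s$. The rank never increases along a path, and it decreases at each step into an argument other than the last. This proves (1). For (2), classify the instances by the ranks of the terms substituted for the variables. These ranks determine the ranks, and hence the reordering, at every index of $H$. ■

Let $R=((s_1,t_1),\dots,(s_i,t_i))$ be a list of distinct pairs of ground terms, called *marked* pairs. For ground words $s,t$ we define $g_R(s,t)$ by the first rule that applies.

1. If $(s,t)=(s_j,t_j)$, it is the variable $y_j$.
2. If $s=\phi(s'_1,\dots,s'_d)$ and $t=\phi(t'_1,\dots,t'_d)$, it is $\phi(g_R(s'_1,t'_1),\dots,g_R(s'_d,t'_d))$.
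3. Otherwise it is a special symbol $*$, called a *clash*.

Plotkin's algorithm repeatedly marks the pair found at a clash. We shall also try the pairs at a few indices above the clash.

**Definition 3:** Let $q$ be an index of a word. A prefix $u$ of $q$ is a *turn* if $u=q$, or if the next step of $q$ after $u$ enters an argument other than the last. A *landmark* of $q$ is a non-empty prefix of $q$ whose length is $2^j\lfloor |u|/2^j\rfloor$ for some turn $u$ and some $j\ge0$.

```
Input:  Ground atoms α, β and the number v.
Output: A set Gen(α,β) of atoms.
Algorithm:
    expand(empty list)

  procedure expand(R):
    G := g_R(α°, β°);
    if G contains no clash then output ρ(G)
    else if R has fewer than v pairs then
        q := the index of the leftmost clash in G;
        for each landmark p of q do
            expand(R followed by (α°(p), β°(p)))
```
**Algorithm 1**

We write $\mathit{Gen}^\circ(\alpha^\circ,\beta^\circ)$ for the set of clash-free words $G$ found by the algorithm, before $\rho$ is applied. It does not depend on the order of the two atoms.

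**Lemma 4:** Let $\alpha$ and $\beta$ have size at most $n$. Then $\mathit{Gen}(\alpha,\beta)$ consists of at most $(\lambda+1)^{2v}$ common generalizations of $\alpha$ and $\beta$, in the variables $y_1,\dots,y_v$. It is computed in time $(\lambda+1)^{2v}\,\mathrm{poly}(n)$.

**Proof:** By Lemma 2 an index has at most $\lambda+1$ turns. Each turn gives at most $\lambda+1$ landmarks, and the recursion has depth at most $v$. Substituting the first or the second components of the marked pairs in a clash-free $G$ gives $\alpha^\circ$ or $\beta^\circ$. ■

## 3. An Outline of the Strategy

Consider two facts about "append":
$$ap([a,b,c],[d],[a,b,c,d]),\qquad ap([e,b],[\,],[e,b]).$$
Their least generalization $ap([X,b|Y],Z,[X,b|U])$ retains the accidental constant $b$. Normalization moves no argument in this example. Algorithm 1 may first mark the pair $(a,e)$. The next clash is at $\langle1,2,2\rangle$, and $\langle1,2\rangle$ is one of its landmarks. Choosing this landmark, and then $\langle2\rangle$ and $\langle3,2\rangle$, gives the intended head $ap([y_1|y_2],y_3,[y_1|y_4])$.

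Our machine stores each positive fact that its conjecture fails to cover. It applies Algorithm 1 to all pairs of stored facts and enumerates bodies for the resulting heads. Negative facts remove the false clauses. The machine never decides whether a head is too general.

We must show that few facts are stored. An instance of a correct head is itself a usable head. So it suffices to show that any long sequence of instances of a head $H$ contains two members that produce an instance of $H$ matching a later member.

With least generalizations the sequence would have to be very long. Let $v$ be even and let $Q\ge v$ be prime. Evaluate the $Q^{v/2}$ polynomials of degree less than $v/2$ over $\mathbb F_Q$ at $v$ points. Write each value as a list of $Q$ bits with a single 1. This gives instances of $p([X_1,\dots,X_v])$ of size $O(vQ)$. If one of them were an instance of the least generalization of two others, it would agree with one of the two in at least $v/2$ places, which is impossible. Thus $v$ appears as an exponent of the size.

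Landmarks prevent heads from being so specific, because they round the depth of a variable to one of a few values. The remaining difficulty comes from repeated variables. A marked pair is replaced wherever it occurs, and it may occur by accident where $H$ has a compound term. The next section controls such accidents.

## 4. Accidental Equalities

**Definition 5:** Let $Y$ be a finite set of variables. Consider a finite set of *points*, where each point $\alpha$ assigns a ground term $y^\alpha$ to each $y\in Y$. For a term $t$ over $Y$, its value at $\alpha$ is written $t^\alpha$.

1. An equation $y=t$ is *proper* if $y\in Y$ and $t$ is a term over $Y$ other than $y$. It *holds* at $\alpha$ if $y^\alpha=t^\alpha$.
2. A *column* $z$ assigns a ground term $z^\alpha$ to each point. It is *expressible* over $Y$ on a set $U$ of points if there is one term $w$ over $Y$ with $z^\alpha=w^\alpha$ for all $\alpha\in U$.

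If a proper equation $y=t$ holds at some point, then $y$ does not occur in $t$, by comparison of sizes. Put
$$K_r=\prod_{i=0}^{r}64\,(i+1)^2\,4^i ,$$
so that $K_r=2^{O(r^2)}$ for $r\ge1$.

**Lemma 6:** Let $A$ and $B$ be disjoint non-empty sets of points, and let $|Y|=r$. Suppose that every proper equation holds at no more than $m$ points. Let $z_1,\dots,z_J$ be columns, $J\ge1$. Then there are $A'\subseteq A$, $B'\subseteq B$ and $j\in\{1,\dots,J+1\}$ such that:

1. $|A'||B'|\ge |A||B|/(JK_r)$.
2. Each of $z_1,\dots,z_{j-1}$ is expressible on $A'\cup B'$.
3. If $j\le J$, then $z_j$ is expressible on $\{\alpha,\beta\}$ for at most $r^2m(|A|+|B|)$ pairs $(\alpha,\beta)\in A'\times B'$.

**Proof:** We use induction on $r$. The induction hypothesis is needed only in the last case below, which does not arise for $r=0$. We call $A$ and $B$ the *sides*. The statement is symmetric in them. Put $\varepsilon=1/(8(r+1))$, and let $z=\phi(z_1,\dots,z_J)$ with a new symbol $\phi$. A point $\alpha$ *fits* $y$ at $p$ if $z^\alpha(p)$ exists and equals $y^\alpha$. Along one path, a point fits a given variable at most once.

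*(a) An attempt to express all columns.* We write a term $w$ over $Y$ symbol by symbol from left to right, starting with $\phi$. A point drops out as soon as it disagrees with a written symbol: it has another function symbol there, or it does not fit the written variable. The remaining points are *survivors*. At the start of each step, more than $3/4$ of each side will survive.

Let $q$ be the next index to be filled. We consider two kinds of tests on a survivor $\alpha$:

- for $y\in Y$, "does $\alpha$ fit $y$ at $q$?";
- for a set $F$ of function symbols, "does $z^\alpha(q)$ begin with a member of $F$?".

A test is *decided* if one of the two answers is given by fewer than $\varepsilon|A|$ survivors in $A$ and by fewer than $\varepsilon|B|$ survivors in $B$. The other answer is then its *outcome*. We apply the first of the following rules that is applicable.

- If a variable test is undecided, stop.
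- If the test for some $y$ has outcome yes, write $y$.
- If a symbol test is undecided, stop.
- Otherwise write a symbol $f$ such that the test for $\{f\}$ has outcome yes.

Such an $f$ exists. If not, each symbol would begin $z^\alpha(q)$ for fewer than $\varepsilon|A|$ survivors in $A$. Adding symbols one at a time, we would reach a set $F$ with between $\varepsilon|A|$ and $2\varepsilon|A|$ answers yes in $A$. Its test would be undecided.

Writing a symbol removes less than an $\varepsilon$ fraction of each side. If $w$ is now complete, the survivors and $j=J+1$ satisfy the lemma. Otherwise we stop if at least a quarter of one side has dropped out, and continue if not. From now on assume that we stopped with $w$ incomplete.

*(b) Two sets that disagree.* We define $A_1\subseteq A$ and a set $B_1\subseteq B$ of survivors with
$$|A_1|\ge\varepsilon|A|,\qquad |B_1|\ge|B|/4,$$
exchanging the sides if necessary. Each $\alpha\in A_1$ receives an index $q(\alpha)$ and a *type* in $Y\cup\{0\}$.

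Suppose that we stopped because a quarter of one side, say $A$, dropped out. Let $A_1$ be the points of $A$ that dropped out, and let $B_1$ be the survivors in $B$. Let $q(\alpha)$ be the index at which $\alpha$ dropped out. The type is $y$ if the variable $y$ was written there, and 0 if a function symbol was written.

Suppose that we stopped at an undecided test at $q$. If the two sides have different majority answers, take the two majorities. Otherwise the minority answer is given by at least an $\varepsilon$ fraction of one side, say $A$, because the test is undecided. Take these points as $A_1$ and the majority in $B$ as $B_1$. In both cases put $q(\alpha)=q$. The type is $y$ if the test was for $y$, and 0 if it was a symbol test.

Let $\alpha\in A_1$ and $\beta\in B_1$. Both agree with all symbols written before $q(\alpha)$ was reached. If $\alpha$ has type 0, then $z^\alpha(q(\alpha))$ and $z^\beta(q(\alpha))$ begin with different symbols. If $\alpha$ has type $y$, then exactly one of the two points fits $y$ at $q(\alpha)$, and it is on the same side for all such pairs.

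*(c) Removing shortcuts.* Call a non-empty index *passed* if it was examined and all variable tests there had outcome no. The non-empty proper prefixes of $q(\alpha)$ are passed. So is $q(\alpha)$ itself if $\alpha$ has type 0. A *shortcut* for $(\alpha,\beta)$ is a pair $(p,y)$ such that $p$ is a passed prefix of $q(\alpha)$ and both points fit $y$ at $p$.

A passed index $p$ is *finished* if $w(p)$ was completely written, and *pending* otherwise. The pending indices lie on one path, since they are prefixes of the first unfilled index.

For a point $\xi\in A_1\cup B_1$, let $\Pi(\xi)$ be the set of pairs $(p,y)$ such that $p$ is pending and $\xi$ fits $y$ at $p$. Then $|\Pi(\xi)|\le r$. Since $p$ is passed, a pair $(p,y)$ lies in $\Pi(\beta)$ for fewer than $\varepsilon|B|$ points $\beta\in B_1$. Hence each $\alpha\in A_1$ has at least $|B|/4-r\varepsilon|B|\ge|B|/8$ partners $\beta\in B_1$ with $\Pi(\alpha)\cap\Pi(\beta)=\emptyset$.

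Color the pairs $(p,y)$ red or blue, independently and uniformly. Keep $\alpha\in A_1$ if all of $\Pi(\alpha)$ is red, and keep $\beta\in B_1$ if all of $\Pi(\beta)$ is blue. Two partners are both kept with probability at least $4^{-r}$. So some coloring keeps at least $4^{-r}\varepsilon|A||B|/8$ pairs, and no kept pair has a pending shortcut.

Classify the kept points $\alpha$ by their type and by the first entry $j$ of $q(\alpha)$. Let $A_2$ be a largest class, and let $B_2$ be the kept part of $B_1$. Then
$$|A_2||B_2|\ge \frac{|A||B|}{64(r+1)^2\,4^r J}.$$
The terms $w(\langle1\rangle),\dots,w(\langle j-1\rangle)$ express $z_1,\dots,z_{j-1}$ on $A_2\cup B_2$. So (2) holds for all subsets of these sets.

If $(p,y)$ is a finished shortcut for $(\alpha,\beta)$, then the proper equation $y=w(p)$ holds at the survivor $\beta$. Each $\alpha$ has at most $r$ possibilities for $(p,y)$. Hence at most $rm|A|$ pairs of $A_2\times B_2$ have a shortcut.

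*(d) Conclusion.* Suppose that $(\alpha,\beta)\in A_2\times B_2$ has no shortcut and that a term expresses $z_j$ on $\{\alpha,\beta\}$. Regard this term as placed at $\langle j\rangle$. It has no variable at a passed prefix of $q(\alpha)$. Therefore it reaches $q(\alpha)$, and its subterm there has the values $z^\alpha(q(\alpha))$ and $z^\beta(q(\alpha))$.

If the type is 0, this subterm begins with a function symbol, contrary to (b). So only pairs with a shortcut count in (3), and we take $A'=A_2$ and $B'=B_2$.

Let the type be $y$. Define a column $x$ on $A_2\cup B_2$ by $x^\alpha=z^\alpha(q(\alpha))$ and $x^\beta=z^\beta(q(\alpha))$. The latter value does not depend on $\alpha\in A_2$: after the first kind of stop it is $y^\beta$, and after the second $q(\alpha)$ is constant. The column $x$ equals $y$ at every point of one side and at no point of the other. Hence a term expressing $x$ on a pair in $A_2\times B_2$ cannot contain $y$.

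Apply the induction hypothesis to $A_2$, $B_2$, $Y\setminus\{y\}$ and the single column $x$. The resulting sets $A'$ and $B'$ satisfy (1). There are two possibilities.

- The column $x$ is expressible over $Y\setminus\{y\}$ on $A'\cup B'$. Then a proper equation holds on the whole of $A'$ or of $B'$. So $A'\times B'$ has at most $m(|A|+|B|)$ pairs in all.
- The column $x$ is expressible on at most $(r-1)^2m(|A|+|B|)$ pairs. Adding the pairs with a shortcut gives at most $r^2m(|A|+|B|)$ pairs.

In both cases (3) holds. ■

## 5. Heads Obtained from Two Facts

Fix $v$ and $n$, and let $H$ be an atom over the symbols of normal forms. Consider a sequence $\alpha_1,\alpha_2,\dots$ of distinct normal forms of size at most $n$, all instances of $H$. We call it *barren* for $H$ if there are no $i<j<l$ and $G\in \mathit{Gen}^\circ(\alpha_i,\alpha_j)$ with $H\le G\le\alpha_l$. Put
$$N_0=1,\qquad N_r=15\,r^3(\lambda+1)^rK_r^{2r}\,N_{r-1}.$$

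**Lemma 7:** If $H$ has at most $r$ variables and $r\le v$, then a barren sequence for $H$ has length at most $N_r$.

**Proof:** We use induction on $r$, the case $r=0$ being clear. We may assume that $H$ has exactly $r\ge1$ variables, none of them named $y_i$. Suppose that a barren sequence has length $N>N_r$. Its members will be our points. Put $m=N_{r-1}$.

Let $H'\ge H$ have $r$ variables. Each point that is an instance of $H'$ gives values to these variables. The points at which a proper equation $y=t$ holds, if there are any, are instances of $H'\{y/t\}$. This atom has $r-1$ variables, and these points form a barren sequence for it. Hence:

$(\dagger)$ Every proper equation in the variables of $H'$ holds at no more than $m$ points.

Divide the points into sets $A$ and $B$ with $|A||B|\ge N^2/5$. We shall apply Lemma 6 $r$ times with $J=\lambda+1$ and $r$ times with $J=1$. Each application has fewer than $r$ variables and is justified by $(\dagger)$. Each replaces $A,B$ by $A',B'$. Thus at all times
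$$|A||B|\ge\frac{N^2}{5(\lambda+1)^rK_r^{2r}}>3r^3mN. \tag{1}$$
In particular $|A|>m$. The pairs counted in part (3) of Lemma 6 are declared *bad*. Each application declares at most $r^2mN$ pairs bad.

*(a) Moving the variables to rounded depths.* We construct atoms $H=H_0\le H_1\le\dots\le H_r$. The variables of $H_i$ are $y_1,\dots,y_i$ and $r-i$ variables of $H$. After $H_i$ is constructed, every point of $A\cup B$ is an instance of it.

Let $i<r$ and $Y=\{y_1,\dots,y_i\}$. Let $p$ be the leftmost index of $H_i$ carrying a variable outside $Y$, and let $x$ be this variable. Put
$$D_j=2^j\lceil |p|/2^j\rceil\qquad(0\le j\le\lambda+1).$$
Then $D_{j-1}\le D_j\le D_{j-1}+2^{j-1}$.

The *spine* of a point $\alpha$ consists of $p$ and the indices reached from $p$ by repeatedly entering the last argument. Let $\square$ be a new constant. Define $z_j^\alpha$ from $x^\alpha=\alpha(p)$ by replacing the subterm at the spine index of length $D_j$ with $\square$. If there is no such index, put $z_j^\alpha=x^\alpha$. Then $z_0=\square$, and $z_{\lambda+1}=x$ because $D_{\lambda+1}>n$.

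Apply Lemma 6 to $Y$ and $z_1,\dots,z_{\lambda+1}$, and let $j$ be the number obtained. Some term $w$ over $Y$ expresses $z_{j-1}$ on the new $A\cup B$. It must contain $\square$, since otherwise $x=w$ would hold at more than $m$ points. In particular $j\le\lambda+1$.

The values of the variables do not contain $\square$. So $w$ contains it exactly once, at the end of a path through last arguments. Obtain $H_{i+1}$ from $H_i$ by substituting for $x$ the term $w$ with $\square$ replaced by $y_{i+1}$. All remaining points are instances of $H_{i+1}$. The leftmost variable of $H_{i+1}$ outside $Y$ is $y_{i+1}$, at a spine index $p'$ of length $D_{j-1}$.

*(b) Choosing three points.* For $i=1,\dots,r$ apply Lemma 6 to the variables $\{y_1,\dots,y_r\}\setminus\{y_i\}$ and the single column $y_i$. By $(\dagger)$ this column is not expressible on the resulting set $A\cup B$. So part (3) applies, and the remaining pairs on which it is expressible are bad.

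Let $\gamma$ be the member of the final $A\cup B$ that comes last in the sequence. At most $2r^3mN$ pairs are bad, and at most $N$ pairs contain $\gamma$. By (1) there is a pair $(\alpha,\beta)\in A\times B$ that is not bad and does not contain $\gamma$. For this pair:

$(\ddagger)$ No proper equation in $y_1,\dots,y_r$ holds at both $\alpha$ and $\beta$.

Since $H\le H_r\le\gamma$, we reach a contradiction by showing that $H_r\in \mathit{Gen}^\circ(\alpha,\beta)$.

*(c) Algorithm 1 finds $H_r$.* Let $R_i$ be the list of pairs $(y_s^\alpha,y_s^\beta)$ for $s\le i$. They are distinct by $(\ddagger)$. We show that $\mathit{expand}(R_i)$ calls $\mathit{expand}(R_{i+1})$ for $i<r$. We use the notation of the step from $H_i$ to $H_{i+1}$.

We have $H_r=H_{i+1}\sigma$, where $\sigma$ fixes $y_1,\dots,y_{i+1}$ and sends each other variable to a term containing some $y_l$ with $l>i+1$. Let $s\le i$, and let $t\ne y_s$ be a subterm of $H_{i+1}$. Then $t\sigma\ne y_s$. By $(\ddagger)$, the pair $(t^\alpha,t^\beta)$ is not the $s$th marked pair. Therefore $G=g_{R_i}(\alpha,\beta)$ is obtained from $H_{i+1}$ by replacing each variable $x'\notin Y$ with $g_{R_i}(x'^\alpha,x'^\beta)$.

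The replacement for $y_{i+1}$ contains a clash, since otherwise it would express $y_{i+1}$ over $Y$, contrary to $(\ddagger)$. Hence the index $q$ of the leftmost clash of $G$ extends $p'$.

Let $u$ be the shortest turn of $q$ having $p'$ as a prefix. It lies on the spines of both points. We claim that $|u|<D_j$. Suppose otherwise, and let $p''$ be the prefix of $u$ of length $D_j$. The path from $p$ to $p''$ enters only last arguments. So every index that extends $p$ but not $p''$ precedes $q$ and carries no clash. Replace the subterm of $G$ at $p''$ with $\square$. The subterm at $p$ then expresses $z_j$ on $\{\alpha,\beta\}$. This makes the pair bad, a contradiction.

Thus $D_{j-1}\le|u|<D_{j-1}+2^{j-1}$. Since $D_{j-1}$ is a positive multiple of $2^{j-1}$,
$$|p'|=D_{j-1}=2^{j-1}\lfloor|u|/2^{j-1}\rfloor .$$
So $p'$ is a landmark of $q$. The pair at $p'$ is $(y_{i+1}^\alpha,y_{i+1}^\beta)$, and $i<v$, so the call is made.

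Finally, $(\ddagger)$ gives $g_{R_r}(\alpha,\beta)=H_r$, which contains no clash. ■

Put
$$N(v,n)=(\lambda+1)^vN_v\le 2^{O(v^4)}(1+\log n)^{v(v+3)/2}.$$

**Theorem 8:** Let $H$ be an atom with at most $v$ variables. Let $\alpha_1,\dots,\alpha_N$ be distinct ground instances of $H$ of size at most $n$, with $N>N(v,n)$. Then there are $i<j<l$ and $G\in \mathit{Gen}(\alpha_i,\alpha_j)$ such that $H\le G\le\alpha_l$.

**Proof:** One class of Lemma 2 contains more than $N_v$ of the atoms. By Lemma 7 their normal forms do not form a barren sequence for the corresponding $H'$. So $H'\le G'\le\alpha_l^\circ$ for some $i<j<l$ and $G'\in \mathit{Gen}^\circ(\alpha_i^\circ,\alpha_j^\circ)$. Take $G=\rho(G')$. ■

## 6. Efficiency of the Inference

We recall the notions of [16]. The variables of a clause that do not occur in its head are always renamed apart from other variables.

**Definition 9:** A clause $C$ *covers* a ground atom $\alpha$ in $M$ if some ground instance of $C$ has head $\alpha$ and has its body in $M$. Let $M_C$ be the set of atoms so covered. The clause is *true* in $M$ if $M_C\subseteq M$.

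A *clause enumerator* $CE$ computes, for each atom $H$, a set $CE(H)$ of clauses with head $H$. It is

1. *finite* if each $CE(H)$ is a finite list;
2. *sufficient* if $CE(H)\theta\subseteq CE(H\theta)$ for each substitution $\theta$ on the variables of $H$;
3. *complete* for $M$ if $M=M(P^*)$ for a finite set $P^*$ of enumerated clauses.

We add a condition that excludes circular clauses such as $H\leftarrow H$.

**Definition 10:** $CE$ is *descending* for $M$ if the atoms of $M$ have levels in a well-ordered set with the following property. Whenever all atoms of a ground instance of an enumerated clause are in $M$, each body atom has a lower level than the head.

As in Shapiro's system, the machine may consult the model: it may ask whether a clause covers a fact in $M$. If all variables of the clause occur in its head, this amounts to *membership queries*, that is, asking for the truth values of the body atoms. For unit clauses no question is needed.

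A conjecture $P$ *errs* on a positive fact that none of its clauses covers in $M$. It also errs on a negative fact that one of its clauses covers in $M$. Fix a list of all atoms over the variables $y_1,\dots,y_v$, in order of size.

```
Input:  v, a clause enumerator CE and a sequence of facts about M.
Output: A sequence of conjectures.
Algorithm:
    P := {};  S := {};  no atom is used;
    repeat
        read the next fact;
        while P errs on some fact α read so far do
            if α is negative then
                delete from P all clauses that cover α in M
            else
                E := {α} together with Gen(β,α) for all β in S;
                add to E the first unused atom of the fixed list,
                    if there is one and it is not larger than α;
                for each unused G in E do
                    add CE(G) to P and declare G used;
                add α to S
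        output P
    forever
```
**Algorithm 2**

Each pass through the while loop is a *correction*. The members of $S$ are the *stored* facts. The fixed list serves only to ensure convergence when the facts keep growing.

**Theorem 11:** Let $CE$ be finite, sufficient and descending for $M$. Let $M=M(P^*)$, where $P^*$ consists of $k$ enumerated clauses whose heads have at most $v$ variables each.

1. On any sequence of facts about $M$, Algorithm 2 makes finitely many corrections. At any time their number is at most
$$k^2\,b\;2^{O(v^4)}(1+\log n)^{v^2+5v},$$
and so is the number of clauses ever added. Here $n$ bounds the sizes of the facts stored so far, and $b\ge1$ bounds $|CE(G)|$ for atoms $G$ of size at most $n$ with at most $v$ variables.
2. On an enumeration of $M$, the final conjecture $P$ satisfies $M(P)=M$.

**Proof:** Every $C\in P^*$ is true in $M$, and $M$ is the union of the sets $M_C$. Let $H$ be the head of $C$, and suppose that an atom $G=H\theta$ is used. By sufficiency $C\theta$ is added. It is true in $M$, so it is never deleted. It covers every instance of $G$ in $M_C$. Therefore no such instance is stored afterwards.

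Taking $G=\alpha$ shows that no fact is stored twice. Taking $G\in \mathit{Gen}(\alpha_i,\alpha_j)$ shows that the stored facts in $M_C$, in their order of storage, cannot satisfy the conclusion of Theorem 8. Hence $|S|\le kN(v,n)$.

By Lemma 4, at most $2|S|+|S|^2(\lambda+1)^{2v}$ atoms are used. Each has size at most $n$ and contributes at most $b$ clauses. A correction by a negative fact deletes a clause, which is never restored. This gives the bound.

Suppose that infinitely many facts are stored. Then infinitely many lie in one $M_C$, and each of these is at least as large as $H$. Only finitely many atoms of the fixed list precede a variant of $H$. So this variant is eventually used, after which no fact of $M_C$ is stored. This is a contradiction. Thus finitely many clauses are added, and the corrections are finite in number.

On an enumeration of $M$, the final $P$ errs on no fact. Its clauses are true in $M$, so $M(P)\subseteq M$. Every positive fact is covered by means of positive facts of lower level. So $M\subseteq M(P)$, by induction on the level. ■

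Apart from calls to $CE$ and questions about covering, the running time is polynomial in this bound and in the length of the input read. The inequality $xy\le x^2+y^2$ gives
$$(1+\log n)^{O(v^2)}\le 2^{O(v^4)}\,2^{(\log(1+\log n))^2}=2^{O(v^4)}n^{o(1)} .$$

We now give a concrete class. Assign a fixed natural number, its *stratum*, to each predicate symbol. A *subterm program* consists of clauses in which every body atom satisfies two conditions.

- Its arguments are subterms of the head.
- It has a lower stratum than the head, or it has the same stratum and its first argument is a proper subterm of the first argument of the head.

The usual program for "append" is an example. An *equivalence query* [2] proposes a program $P$. It is answered by acceptance or by an atom on which $M(P)$ and $M$ differ. A machine *learns* a program if one of its proposals is accepted. In bounds for such machines, $n$ is the size of the largest counterexample received.

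**Corollary 12:** Let $v$ be given. Consider programs with $k$ clauses and at most $v$ variables in each head.

1. Unit programs are learned from $k^2\,2^{O(v^4)}(1+\log n)^{v^2+5v}$ equivalence queries alone, with unit programs as proposals.
2. For fixed $\ell$, subterm programs with at most $\ell$ atoms in each body are learned from equivalence and membership queries.

In both cases the time is $2^{O(v^4)}\mathrm{poly}(k,n)$, and the degree of the polynomial does not depend on $v$.

**Proof:** For (1) take $CE(H)=\{H\}$. Each counterexample causes a correction.

For (2), let $CE(H)$ contain all permitted clauses with head $H$. Their number is polynomial in the size of $H$, since $L$ and $\ell$ are fixed. This enumerator is sufficient. It is descending for the level (stratum, size of the first argument), ordered lexicographically.

Given a counterexample $\alpha$, let $\Delta$ be the set of atoms whose arguments are subterms of $\alpha$. It has polynomially many members, each of size $O(n)$. It contains the body of every ground instance of an enumerated clause whose head is in $\Delta$. Ask for the truth values of its members and give them to Algorithm 2. These values also answer all questions about covering members of $\Delta$.

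If $P$ erred on no member of $\Delta$, the last paragraph of the preceding proof, restricted to $\Delta$, would give $M(P)\cap\Delta=M\cap\Delta$. So each counterexample causes a correction, and Theorem 11 applies. ■

By the standard simulation of equivalence queries [2], these machines also learn in the PAC sense under every distribution on facts of size at most $n$. Membership queries are retained in case (2).

## 7. Generalization of Bodies

We give two answers to the second problem of [16]. The first applies when the heads partition the model, as they do for "append". Bodies of any length can then be found from an enumerator of their parts.

A *conjunction* of clauses in $CE(H)$ is the clause with head $H$ whose body joins their bodies. These clauses are its *components*. It covers an instance of $H$ exactly when every component does.

**Theorem 13:** Let $CE$ be finite, sufficient and descending for $M$. Let $M=M(P^*)$, where $P^*$ consists of $k$ conjunctions, each with any number of components. Suppose that their heads have at most $v$ variables each, and that no two heads have a common instance. Then a variant of Algorithm 2 identifies $M$ with at most
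$$k^2\,b^2\,2^{O(v^4)}(1+\log n)^{O(v^2)}$$
corrections, where $n$ and $b$ are as in Theorem 11.

**Proof:** When $G$ is used, add the single conjunction of all of $CE(G)$. After storing $\alpha$, consider each conjunction whose head has $\alpha$ as an instance, and remove from it the components that do not cover $\alpha$. Negative facts delete whole conjunctions.

Let $C\in P^*$ have head $H$, and let $G=H\theta$ be used. Every positive instance of $G$ is in $M_C$, since no other head of $P^*$ matches it. So the components of $C\theta$ are never removed from the conjunction for $G$. This conjunction remains true and is never deleted. In particular no fact is stored twice.

Go through the stored facts in $M_C$ in order. Call a fact *new* unless it is an instance of some $G\ge H$ produced by Algorithm 1 from two earlier new facts. By Theorem 8 there are at most $N=N(v,n)$ new facts. They produce at most $N^2(\lambda+1)^{2v}$ such atoms $G$. Every other stored fact in $M_C$ is an uncovered instance of one of these atoms, so it removes a component from the conjunction for that atom. Hence
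$$|S|\le kN+kbN^2(\lambda+1)^{2v}.$$
The corrections by negative facts are no more numerous than the used atoms, of which there are at most $2|S|+|S|^2(\lambda+1)^{2v}$. This gives the bound.

Once a variant of $H$ is used, each further stored fact in $M_C$ removes one of the finitely many components of its conjunction. Convergence and correctness now follow as in Theorem 11. ■

With the enumerator for $\ell=1$, the proof of Corollary 12(2) therefore applies to subterm programs with bodies of any length, provided that no two heads have a common instance.

The second answer uses no enumerator, but requires more informative examples. An *example with premises* is a pair $(\alpha,D)$ of a ground atom and a finite set of ground atoms. It is positive for a program if some clause covers $\alpha$ in $D$. In the next theorem an equivalence query compares two programs on all such examples. The sizes of atoms in heads and bodies are unrestricted, so body terms such as $[X]$ in the program for "reverse" of [16] need no special provision.

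**Theorem 14:** Fix $\ell$, and let $v$ be given. Consider programs with $k$ clauses, each having at most $\ell$ body atoms and at most $v$ variables in all. They are learned from equivalence queries alone, on examples with premises, in time $2^{O(v^4)}\mathrm{poly}(k,n)$. The degree of the polynomial does not depend on $v$.

**Proof:** Regard a clause as a single atom whose arguments are its head and its body atoms. On a positive counterexample $(\alpha,D)$, form the $O(n^\ell)$ ground clauses with head $\alpha$ and at most $\ell$ body atoms from $D$, repetitions being allowed. Each has size $O(n)$. Add the following to the conjecture:

- these ground clauses;
- all clauses produced by Algorithm 1 from one of them and a ground clause formed earlier;
- the next member of a list, in order of size, of all clauses over $y_1,\dots,y_v$ with at most $\ell$ body atoms, unless it is larger than all the ground clauses just formed.

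On a negative counterexample $(\alpha,D)$, delete the clauses that cover $\alpha$ in $D$. Each test takes $O(n^\ell)$ matchings.

Instances of target clauses are never deleted. For each positive counterexample, select one formed clause that is an instance of a target clause. The instances selected for the same target clause are distinct, and they cannot satisfy the conclusion of Theorem 8. Otherwise one of the counterexamples would already have been covered. So there are at most $kN(v,O(n))$ positive counterexamples.

Lemma 4 now bounds the number of clauses added, and hence the number of negative counterexamples. The list ensures termination as in Theorem 11. ■

## 8. A Lower Bound

The exponential dependence on $v$ in Corollary 12(1) cannot be removed. The proof adapts Angluin's method of approximate fingerprints [3] to atoms. See also the lower bound for DNF of Hellerstein and Raghavan [15].

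**Theorem 15:** Let $L$ contain a unary predicate $p$, the list constructors and the constants 0 and 1. Suppose that a deterministic machine learns all unit programs with at most $k$ atoms and at most $v$ variables in each atom. Suppose that it uses only equivalence queries with unit programs, and runs in time $f(v)(kn)^c$ with $f$ non-decreasing and $c$ a positive integer. Then $f(v)=2^{\Omega(v)}$.

**Proof:** Put $d=4(c+1)$. For a large multiple $s$ of $d$, let $v=ds$ and $k=s4^{s/d}$. Identify $x\in\{0,1\}^v$ with the atom $p([x_1,\dots,x_v])$, whose size is $n=2v+2$.

Choose a target of $k$ independent random atoms as follows. Draw $s$ coordinates uniformly with repetition, put 1 there, and put distinct variables elsewhere.

Consider a proposal with fewer than $2^s$ atoms, and ignore those with no instance in $\{0,1\}^v$. For a remaining atom, these instances are described by conditions $x_i=0$, $x_i=1$ and $x_i=x_j$. So they have a least member. We answer the proposal in one of two ways.

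- Some least member has at most $v/2$ ones. Return it as a negative counterexample. It belongs to the target with probability at most $k2^{-s}$.
- Every least member has more than $v/2$ ones. Repeatedly choose a coordinate at which more than half of the remaining least members have 1, and discard those members. At most $s$ choices discard them all. The vector with zeros exactly at the chosen coordinates is not an instance of any proposed atom. Return it as a positive counterexample.

In the second case one random atom matches the vector with probability at least $(1-1/d)^s\ge4^{-s/d}$. So the vector is outside the target with probability at most $e^{-s}$.

The answers do not depend on the target, and each is wrong with probability at most $k2^{-s}$. Hence all answers given during fewer than $2^s/k$ steps are right for some target, which has not yet been learned. Thus $f(v)(kn)^c\ge 2^s/k-1$. Since $k^{c+1}=s^{c+1}2^{s/2}$, we obtain $f(ds)\ge2^{s/2}/\mathrm{poly}(s)$. ■

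## 9. Concluding Remarks

We have shown that clause heads can be taken from pairs of positive facts, without searching through partitions and without recognizing too general atoms. Under the assumptions of Theorem 11, their cost is quadratic in the number of clauses. For fixed $v$ it is polylogarithmic in the size of the facts, when measured in corrections. The factor $b$, the cost of enumerating bodies, remains. Three problems are left open.

(1) *The dependence on the number of variables.* For unit programs, in the setting of Theorem 15, the best factor lies between $2^{\Omega(v)}$ and $2^{O(v^4)}$. The proof of Lemma 7 starts afresh whenever an equation eliminates a variable. Avoiding this might reduce the exponent.

(2) *The size of the conjecture.* The final program may have many more clauses than the target, since one target clause may be represented by several of its instances. We do not know whether the factor $k^2$ can be replaced by $k$.

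(3) *Long bodies with overlapping heads.* Theorem 13 requires heads without common instances, and Corollary 12(2) requires short bodies. Without both restrictions, the bodies sharing one head form a DNF formula over their atoms. Our method does not learn such formulas.

## REFERENCES

[1] Alon, N., Pach, J., Pinchasi, R., Radoičić, R., Sharir, M.: Crossing Patterns of Semi-algebraic Sets, *J. Combinatorial Theory A* 111, 310-326, 2005.

[2] Angluin, D.: Queries and Concept Learning, *Machine Learning* 2, 319-342, 1988.

[3] Angluin, D.: Negative Results for Equivalence Queries, *Machine Learning* 5, 121-150, 1990.

[4] Arias, M., Khardon, R.: Learning Closed Horn Expressions, *Information and Computation* 178, 214-240, 2002.

[5] Arimura, H.: Learning Acyclic First-order Horn Sentences from Entailment, *Proc. ALT '97*, LNAI 1316, 432-445, 1997.

[6] Arimura, H., Ishizaka, H., Shinohara, T.: Learning Unions of Tree Patterns Using Queries, *Theoretical Computer Science* 185, 47-62, 1997.

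[7] Arimura, H., Shinohara, T., Otsuki, S.: A Polynomial Time Algorithm for Finding Finite Unions of Tree Pattern Languages, *Nonmonotonic and Inductive Logic*, LNAI 659, 118-131, 1993.

[8] Apt, K. R.: Logic Programming, *Handbook of Theoretical Computer Science*, Vol. B, Elsevier, 493-574, 1990.

[9] Bárány, I., Lehel, J.: Covering with Euclidean Boxes, *European J. Combinatorics* 8, 113-119, 1987.

[10] Bentley, J. L.: Multidimensional Divide-and-Conquer, *Communications of the ACM* 23, 214-229, 1980.

[11] Cao, D., Kunkel, R., Nandi, C., Willsey, M., Tatlock, Z., Polikarpova, N.: babble: Learning Better Abstractions with E-Graphs and Anti-Unification, *Proc. ACM on Programming Languages* 7 (POPL), 2023.

[12] Cohen, W. W.: Pac-Learning Recursive Logic Programs: Efficient Algorithms, *J. Artificial Intelligence Research* 2, 501-539, 1995.

[13] Flajolet, P., Raoult, J.-C., Vuillemin, J.: The Number of Registers Required for Evaluating Arithmetic Expressions, *Theoretical Computer Science* 9, 99-125, 1979.

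[14] Goldman, S. A., Kwek, S. S.: On Learning Unions of Pattern Languages and Tree Patterns in the Mistake Bound Model, *Theoretical Computer Science* 288, 237-254, 2002.

[15] Hellerstein, L., Raghavan, V.: Exact Learning of DNF Formulas Using DNF Hypotheses, *J. Computer and System Sciences* 70, 435-470, 2005.

[16] Ishizaka, H.: Model Inference Incorporating Generalization, *RIMS Kôkyûroku* 618, 1-15, 1987.

[17] Muggleton, S., Feng, C.: Efficient Induction of Logic Programs, *Proc. ALT '90*, 368-381, 1990.

[18] Plotkin, G. D.: A Note on Inductive Generalization, *Machine Intelligence* 5, Edinburgh University Press, 153-163, 1970.

[19] Shapiro, E. Y.: *Inductive Inference of Theories From Facts*, Technical Report 192, Yale University, 1981.
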